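# A SHORT PROOF OF THE WEBER–WEISS THEOREM FOR RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed proportion of $n$ identical restless projects must be active at every moment. Each project has finitely many states and a single closed class under every stationary policy. Weber and Weiss showed that Whittle's index policy is asymptotically optimal as $n\to\infty$, provided that the projects are indexable and the paths of the fluid approximation settle to equilibrium. We give a short, elementary proof. We start the $n$ projects in a state of least relative value, so that their expected average reward over any finite horizon is a lower bound for their long-run average reward. It is then enough to follow one fluid path, and neither large deviations nor limits of equilibrium distributions are needed. A single identity shows that every fixed point of the fluid approximation is optimal and that, if the indices are distinct, there is only one.

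FLUID APPROXIMATIONS; POISSON'S EQUATION; RELATIVE VALUES; STOCHASTIC SCHEDULING; WHITTLE INDEX

## 1. Restless bandits and the index policy

Whittle (1988) proposed an index policy for sharing effort among projects which go on changing state when left alone, and conjectured that it is nearly optimal when the projects are numerous. Weber and Weiss (1990) found a counterexample. They also proved, in their Theorem 2, that the conjecture holds when a certain differential equation is well behaved. That theorem is the subject of this paper.

The difficulty is that the differential equation describes a large system only over bounded time intervals, whereas reward is averaged over all time. Weber and Weiss bridge the gap by quoting a large deviation estimate. The simplest later route known to us combines linear programming, as in Verloop (2016), with a fluid limit theorem of the type of Kurtz (1970) and a study of weak limits of the equilibrium distributions, as in Benaïm and Le Boudec (2011). Gast, Gaujal and Yan (2020) obtain an exponential rate under stronger hypotheses. We shall see that the gap can be closed by a suitable choice of initial state.

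A project moves in continuous time on the states $\{1,\dots,k\}$. Under action $a$, where $a=1$ is *active* and $a=2$ is *passive*, it has transition rate matrix $Q^a=(q^a_{ij})$, with rows summing to 0, and it earns reward at rate $g_i^a$ in state $i$. We assume throughout that every stationary policy for one project has a single closed class. Transient states are allowed. Of $n$ such projects exactly $m=\alpha n$ must be active. We take $0<\alpha<1$, since otherwise there is nothing to decide. The greatest attainable expected time-average reward is denoted by $R^{(n)}_{\rm opt}(\alpha)$.

*Remark.* If $\alpha n$ is not an integer, we follow Weber and Weiss in making $\lfloor\alpha n\rfloor$ projects active, and one more with probability $\alpha n-\lfloor\alpha n\rfloor$. Random choices are renewed at each tick of a uniformizing Poisson clock, so their effect is to average the transition rates and rewards.

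Whittle relaxed the constraint by imposing it only on average. Call a pair $y=(y^1,y^2)$ of non-negative row vectors in $\mathbb R^k$ an *allocation* if their total masses are $\alpha$ and $1-\alpha$. Here $y_i^a$ is the proportion of projects which are in state $i$ and receive action $a$. Call $y$ *balanced* if $y^1Q^1+y^2Q^2=0$, and write $\langle y,g\rangle=\sum_{i,a}y_i^ag_i^a$. The optimal reward per project in the relaxed problem is

$$r(\alpha)=\max\{\langle y,g\rangle : y \text{ is a balanced allocation}\}.$$

Indeed, each balanced allocation is the equilibrium of a stationary randomizing policy. Conversely, under any policy the forward equations show that the expected proportions, averaged over $[0,T]$, satisfy the balance condition to within $O(1/T)$. In particular,

$$R^{(n)}_{\rm opt}(\alpha)\le nr(\alpha). \tag{1}$$

The indices come from the optimality equation for one project which is paid a subsidy $\nu$ while passive:

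$$\gamma(\nu)=\max\{g_i^1+(Q^1f)_i,\ \ \nu+g_i^2+(Q^2f)_i\},\qquad i=1,\dots,k. \tag{2}$$

It is standard that under our assumption (2) has exactly one solution $(\gamma,f)$ with $f_1=0$ (see Schweitzer and Federgruen (1978) and Puterman (1994), Chapter 8). This solution is continuous in $\nu$. For if an action is fixed in each state, the resulting linear equations have a solution which is affine in $\nu$ and satisfies (2) on a closed set of values of $\nu$, and these $2^k$ closed sets cover the line.

Let $s_i^1(\nu)$ and $s_i^2(\nu)$ be the amounts by which the first and second terms in the maximum fall short of $\gamma(\nu)$. These *shortfalls* are continuous and non-negative, and in each state at least one of them is 0.

**Definition** (Whittle (1988)). *The project is indexable if the set $\{i:s_i^2(\nu)=0\}$ grows monotonically from $\emptyset$ to $\{1,\dots,k\}$ as $\nu$ runs over the real line. The index $\nu_i$ is the least $\nu$ for which this set contains $i$.*

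For an indexable project, therefore,

$$s_i^2(\nu)=0\ \text{ if and only if }\ \nu\ge\nu_i,\qquad\qquad s_i^1(\nu)=0\ \text{ if }\ \nu\le\nu_i, \tag{3}$$

where the last statement extends from $\nu<\nu_i$ to $\nu=\nu_i$ by continuity. Label the states so that $\nu_1\le\dots\le\nu_k$. The *index policy* gives effort to the $m$ projects in the highest states, and we denote its expected time-average reward by $R^{(n)}_{\rm ind}(\alpha)$. Whittle's optimal policy for the relaxed problem, the *relaxed policy*, is passive below some state and active above it, and randomizes in that state so as to be active for a proportion $\alpha$ of the time.

Section 2 contains the whole proof of the theorem. In Section 3 the same method gives Theorem 1 of Weber and Weiss, which says that (1) is asymptotically tight. Section 4 explains by an example why uniqueness of the fixed point needs distinct indices.

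## 2. Asymptotic optimality of the index policy

Let $\Delta$ be the set of probability vectors in $\mathbb R^k$. When the proportions of projects in the $k$ states are given by $z\in\Delta$, the index policy uses the allocation $y(z)$ with

$$y_i^2(z)=\min\Big\{z_i,\ \Big(1-\alpha-\sum_{j<i}z_j\Big)^{+}\Big\},\qquad y^1(z)=z-y^2(z). \tag{4}$$

The proportions form a finite Markov process $Z_n(t)$. In state $z$ it jumps by $(e_j-e_i)/n$ at rate $n\sum_a y_i^a(z)q_{ij}^a$, where $j\ne i$ and the $e_i$ are the unit vectors. It earns reward per project at rate $\rho(z)=\langle y(z),g\rangle$. Its mean drift defines the *fluid approximation*

$$dz/dt=F(z),\qquad F(z)=y^1(z)Q^1+y^2(z)Q^2. \tag{5}$$

The functions $y$, $\rho$ and $F$ are Lipschitz. The components of $F$ sum to 0, and $F_j(z)\ge0$ when $z_j=0$. So each point of $\Delta$ is the start of a unique solution of (5), and this remains in $\Delta$. We call it a *fluid path*. A *fixed point* is a zero of $F$ in $\Delta$.

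**Theorem 1** (Weber and Weiss (1990), Theorem 2). *Suppose that the projects are indexable, and that every limit point of every fluid path, as $t\to\infty$, is a fixed point. Then, whatever the initial states,*

$$R^{(n)}_{\rm ind}(\alpha)/n\to r(\alpha)\qquad\text{as } n\to\infty. \tag{6}$$

*If the indices are distinct, then the equilibrium distribution $\pi$ of the relaxed policy is the only fixed point, and every fluid path converges to $\pi$.*

The hypothesis on paths makes precise the exclusion of limit cycles and chaotic behaviour in the original statement. It holds whenever each path converges, and it asks for no local stability and no uniformity in the initial point. Weber and Weiss take the indices to be distinct throughout their proof.

We need two lemmas. The first compares the long-run reward of the large system with that of one fluid path. It makes no use of indexability or of the hypothesis on paths.

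**Lemma 1.** *Let $y(z)$ be any allocation which is Lipschitz in $z\in\Delta$ and satisfies $y^1(z)+y^2(z)=z$, and define $Z_n$, $\rho$ and $F$ from it as above. Let $R^{(n)}$ be the expected time-average reward of the $n$ projects, from arbitrary initial states. Then there is a fluid path $z(\cdot)$ such that*

$$\frac1T\int_0^T\rho(z(t))\,dt\ \le\ \liminf_{n\to\infty}R^{(n)}/n\qquad\text{for all } T>0. \tag{7}$$

*Proof.* The number $R^{(n)}/n$ is a weighted average of the equilibrium means of $\rho$ on the closed classes of $Z_n$. Choose a class on which this mean, $c_n$ say, is at most $R^{(n)}/n$, and let $L_n$ be the generator of $Z_n$ on that class. The range of an irreducible finite generator consists of the functions of equilibrium mean 0, so there is a *relative value* function $h_n$ with $L_nh_n=c_n-\rho$. Now start $Z_n$ at a state $x_n$ where $h_n$ is least. Then for every $T$,

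$$Tc_n-\int_0^T E\rho(Z_n(t))\,dt\ =\ Eh_n(Z_n(T))-h_n(x_n)\ \ge\ 0. \tag{8}$$

Pass to a subsequence along which $R^{(n)}/n$ tends to its lower limit and $x_n$ tends to some $x\in\Delta$. Let $z(\cdot)$ be the fluid path from $x$, and put $v_n(t)=E|Z_n(t)-z(t)|^2$, using the Euclidean norm. The process $Z_n$ has drift $F$. Its jumps have squared length $2/n^2$ and total rate at most $nq$, where $q=\max_{i,a}|q_{ii}^a|$. So if $K$ is a Lipschitz constant for $F$, expanding the square gives

$$v_n'\ \le\ 2E\big[(Z_n-z)\cdot(F(Z_n)-F(z))\big]+2q/n\ \le\ 2Kv_n+2q/n.$$

Hence $v_n(t)\le e^{2KT}(|x_n-x|^2+2qT/n)$ for $t\le T$, and this tends to 0. Since $\rho$ is Lipschitz, $E\rho(Z_n(t))\to\rho(z(t))$ uniformly on $[0,T]$. Using $c_n\le R^{(n)}/n$ in (8) and letting $n\to\infty$, we obtain (7). ∎

The second lemma concerns the allocation (4). Its first assertion is the complementary slackness which underlies the work of Whittle (1988) and Verloop (2016).

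**Lemma 2.** *If the projects are indexable, then $\rho(\zeta)=r(\alpha)$ at every fixed point $\zeta$. If also the indices are distinct, there is at most one fixed point.*

*Proof.* Let $y$ be any balanced allocation. When the shortfalls are summed with weights $y_i^a$, the terms in $f$ cancel, leaving

$$\langle y,s(\nu)\rangle=\gamma(\nu)-\nu(1-\alpha)-\langle y,g\rangle\qquad\text{for all }\nu. \tag{9}$$

If $\zeta$ is a fixed point, then $y=y(\zeta)$ is balanced. Let $i$ be the highest state with $y_i^2>0$. By (4), $y$ has passive mass only in states $j\le i$ and active mass only in states $j\ge i$. So $\langle y,s(\nu_i)\rangle=0$ by (3). As the left-hand side of (9) is never negative, $y$ has the greatest reward of all balanced allocations. That is, $\rho(\zeta)=r(\alpha)$.

Suppose now that the indices are distinct and that $\tilde\zeta$ is also a fixed point. Let $\tilde y=y(\tilde\zeta)$, and let $l$ be the highest state with $\tilde y_l^2>0$. By symmetry we may assume $l\ge i$. The two allocations have the same reward, so (9) gives

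$$\langle\tilde y,s(\nu)\rangle=\langle y,s(\nu)\rangle\qquad\text{for all }\nu.$$

We use this twice, each time with (3). At $\nu=\nu_i$ the right-hand side is 0, which forces $s_l^2(\nu_i)=0$, and so $l=i$. For $\nu$ just below $\nu_i$ the equation reduces to $\tilde y_i^2s_i^2(\nu)=y_i^2s_i^2(\nu)$ with $s_i^2(\nu)>0$, and so $\tilde y_i^2=y_i^2$.

Let $Q$ be the rate matrix of the policy which is passive in the states below $i$ and active in the rest. Then

$$0=F(\zeta)=\zeta Q+y_i^2\,e_i(Q^2-Q^1),$$

and the same holds for $\tilde\zeta$ with the same last term. Thus $(\zeta-\tilde\zeta)Q=0$. Since $Q$ has a single closed class, $\zeta-\tilde\zeta$ is a multiple of its equilibrium distribution. The components of $\zeta-\tilde\zeta$ sum to 0, so $\zeta=\tilde\zeta$. ∎

*Proof of Theorem 1.* By the hypothesis and Lemma 2, $\rho$ equals $r(\alpha)$ at every limit point of a fluid path. As $\Delta$ is compact and $\rho$ is continuous, $\rho(z(t))\to r(\alpha)$ along every path. Letting $T\to\infty$ in (7) gives $r(\alpha)\le\liminf R^{(n)}_{\rm ind}(\alpha)/n$. Together with (1), this proves (6).

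By (4), a vector $\zeta$ is a fixed point exactly when it is the equilibrium distribution of a policy which is passive below some state, active above it, and active for a proportion $\alpha$ of the time. So $\pi$ is a fixed point. If the indices are distinct it is the only one, by Lemma 2. It is then the only limit point of any fluid path, and so every path converges to it. ∎

## 3. The reward of the optimal policy

Lemma 1 is not tied to the index policy. We now apply it to a continuous-time form of the 'align and steer' rule of Yan (2024), which was found independently by Goldsztajn and Avrachenkov (2024). Only the standing assumptions of Section 1 are needed.

**Theorem 2** (Weber and Weiss (1990), Theorem 1). *Whether or not the projects are indexable, $R^{(n)}_{\rm opt}(\alpha)/n\to r(\alpha)$ as $n\to\infty$.*

*Proof.* Let $\hat y$ be a balanced allocation with reward $r(\alpha)$, and put $\hat\pi=\hat y^1+\hat y^2$. For $z\in\Delta$ define

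$$\lambda=\min\{z_i/\hat\pi_i:\hat\pi_i>0\},\qquad w=z-\lambda\hat\pi,\qquad y(z)=\lambda\hat y+(\alpha w,(1-\alpha)w).$$

The vector $w$ is non-negative, has mass $1-\lambda$, and vanishes in some state $i$ with $\hat\pi_i>0$. The allocation $y(z)$ satisfies the conditions of Lemma 1. It can be realized by randomization, since any vector of $n$ activation probabilities with sum $\alpha n$ is a mixture of 0–1 vectors with sum $\lfloor\alpha n\rfloor$ or $\lceil\alpha n\rceil$.

Put $\bar Q=\alpha Q^1+(1-\alpha)Q^2$, so that $F(z)=w\bar Q$. Along a fluid path $\lambda$ and $w$ are Lipschitz in $t$, and $w'=w\bar Q-\lambda'\hat\pi$ for almost all $t>0$. At such a time take $i$ with $\hat\pi_i>0$ and $w_i=0$. Then $w_i$ is at a minimum, so $w_i'=0$ and $\lambda'\hat\pi_i=(w\bar Q)_i\ge0$. Thus $\lambda$ is non-decreasing. Also

$$w(t+1)=w(t)e^{\bar Q}-\int_t^{t+1}\lambda'(u)\,\hat\pi e^{(t+1-u)\bar Q}\,du.$$

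The states with $\hat\pi_i>0$ form the single closed class of a stationary policy, all of whose transitions are possible under $\bar Q$. So the entries in the corresponding columns of $e^{\bar Q}$ are at least some $p>0$. Taking such a component in which $w(t+1)$ vanishes, we find

$$\lambda(t+1)-\lambda(t)\ge p\,(1-\lambda(t)).$$

Hence $\lambda(t)\to1$, and $\rho(z(t))\to r(\alpha)$ along every fluid path. Lemma 1 and (1) complete the proof. ∎

## 4. An example with equal indices

The convergence (6) holds however ties between indices are ordered. Uniqueness of the fixed point, on the other hand, can fail when there are ties.

Take $k=3$, $\alpha=1/2$ and all rewards equal to 0. The project is indexable and every index is 0. Under either action, states 1 and 3 lead only to state 2, at rate 1. State 2 leads to states 1 and 3 at rates 2 and 1 when active, and at rates 1 and 2 when passive. Every stationary policy is irreducible, and (5) becomes

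$$z_2'=1-4z_2,\qquad z_1'=-z_1+2z_2-\min\{z_2,(\tfrac12-z_1)^+\}.$$

So $z_2=1/4+O(e^{-4t})$ and $z_1'=P(z_1)-z_1+O(e^{-4t})$, where $P(z_1)$ is the point of $[1/4,1/2]$ nearest to $z_1$. Every fluid path therefore approaches the segment from $(1/4,1/4,1/2)$ to $(1/2,1/4,1/4)$, and every point of that segment is a fixed point.

## 5. Conclusions

The main saving is made in (8). On the route through equilibrium distributions one extracts a weak limit of measures, shows that it is invariant under the fluid flow, and then identifies the invariant measures of that flow. Here those steps are replaced by minimizing a function on a finite set and taking a convergent subsequence of points of $\Delta$. We need no estimate of $h_n$. By contrast, Stein's method, as used by Ying (2015) and Yan (2024), solves Poisson's equation for the deterministic system and requires the solution to be suitably regular.

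A second saving is made in Lemma 2. Weber and Weiss, and also Gast, Gaujal and Yan, obtain uniqueness by showing that the proportion of active time is strictly monotone along the whole family of randomized threshold policies. Here it follows by evaluating, at two subsidies, the identity which has already proved optimality.

The ingredients have precedents. Starting where a potential is extreme is the familiar solution of the puzzle about fuel depots on a circular track. A lemma of Peres (1988) is a counterpart for continuous maps of compact spaces: it provides an orbit whose averages of a given continuous function all lie on one side of an invariant mean. The estimate of $v_n$ is a routine form of the law of large numbers of Kurtz (1970), and Armbruster (2016) gives another elementary treatment by second moments. We have not seen the state of least relative value used for this interchange of limits, nor the uniqueness argument of Lemma 2.

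Like the original theorem, Theorem 1 asserts no rate of convergence. The exponential concentration estimate quoted by Weber and Weiss is bypassed here and is not reproved.

## References

ARMBRUSTER, B. (2016) A simple and general proof for the convergence of Markov processes to their mean-field limits. arXiv:1602.05224.

BENAÏM, M. AND LE BOUDEC, J.-Y. (2011) On mean field convergence and stationary regime. arXiv:1111.5710.

GAST, N., GAUJAL, B. AND YAN, C. (2020) Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.

GOLDSZTAJN, D. AND AVRACHENKOV, K. (2024) Asymptotically optimal policies for weakly coupled Markov decision processes. arXiv:2406.04751.

KURTZ, T. G. (1970) Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Prob.* **7**, 49–58.

PERES, Y. (1988) A combinatorial application of the maximal ergodic theorem. *Bull. London Math. Soc.* **20**, 248–252.

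PUTERMAN, M. L. (1994) *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, New York.

SCHWEITZER, P. J. AND FEDERGRUEN, A. (1978) The functional equations of undiscounted Markov renewal programming. *Math. Operat. Res.* **3**, 308–321.

VERLOOP, I. M. (2016) Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Prob.* **26**, 1947–1995.

WEBER, R. R. AND WEISS, G. (1990) On an index policy for restless bandits. *J. Appl. Prob.* **27**, 637–648.

WHITTLE, P. (1988) Restless bandits: activity allocation in a changing world. *J. Appl. Prob.* **25A**, 287–298.

YAN, C. (2024) An optimal-control approach to infinite-horizon restless bandits: achieving asymptotic optimality with minimal assumptions. arXiv:2403.11913.

YING, L. (2015) On the rate of convergence of mean-field models: Stein's method meets the perturbation theory. arXiv:1510.00761.
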